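# The best log-concave signal and noise are exponential: sharp limits on regression with Gaussian measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can an inference procedure gain by knowing the shapes of the signal and noise distributions, and not only their variances? For high-dimensional linear regression, Advani and Ganguli found the optimal procedure for log-concave signal and noise, observed that Gaussians are the worst case, and gave an example in which it saves about 20% of the data. We find the best case. Among log-concave scalar variables of a given variance, we prove that the one-sided exponential has the smallest minimum mean squared error at every level of additive Gaussian noise. We also identify the minimizer under any upper and lower bounds on the curvature of the log-density. For regression with i.i.d. Gaussian measurements and i.i.d. log-concave signal and noise, in the limit of large dimension, this yields the smallest achievable error at every measurement density and signal-to-noise ratio (SNR). At the critical density, the quadratic decay $\mathrm{SNR}^{-1/2}$ can be improved to $\mathrm{SNR}^{-2/3}$ and no further. We also obtain an exact formula for the largest saving of data over tuned quadratic inference. Evaluated numerically, it gives about 54% at the operating point of the 20% example, and a maximum of about 30% over all operating points when the noise is Gaussian.

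## I. Introduction

Regression with a quadratic loss and a quadratic regularizer uses only two facts about a problem: the variance of the signal and the variance of the noise. Any further knowledge of their distributions must be exploited through a nonlinear procedure. It is therefore useful to know in advance how much such knowledge can be worth.

Advani and Ganguli [1] studied this question when the numbers of measurements and unknowns are comparable. Using the replica method, they derived equations for the error of the best convex procedure when signal and noise are log-concave. They also noted that, at a given SNR, Gaussian signal and noise give the largest optimal error, so that nothing can be gained over quadratic inference. The other end of the range was left undetermined.

Here we determine it. The main step is a sharp inequality for scalar estimation, which reverses the classical fact that the Gaussian is the hardest variable to estimate in Gaussian noise [2].

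### A. Inference framework and earlier work

We observe
$$y^\mu=\mathbf x^\mu\cdot\mathbf s^0+\epsilon^\mu,\qquad \mu=1,\dots,N,$$
together with the inputs $\mathbf x^\mu\in\mathbb R^P$, whose entries are i.i.d. $\mathcal N(0,1/P)$. The signal components $s^0_i$ are i.i.d. with density $e^{-E_s}$, and the noise variables are i.i.d. with density $e^{-E_\epsilon}$. Inputs, signal and noise are independent. Both densities have mean zero and are log-concave: the energies $E_s,E_\epsilon$ are convex, with the value $+\infty$ allowed.

We write $v_s,v_\epsilon$ for the variances and $\mathrm{SNR}=v_s/v_\epsilon$. We let $P\to\infty$ with $N/P\to\alpha\in(0,\infty)$ and both densities fixed. The error of an estimate is $q_s=\mathbb E\|\hat{\mathbf s}-\mathbf s^0\|^2/P$, and $\bar q=q_s/v_s$ is the fraction of unexplained variance.

For a *given* pair of distributions, this problem is well understood. Advani and Ganguli later related their optimal procedure to Bayesian inference [3]. Barbier et al. [4] proved the replica formula for the mutual information, and Celentano and Montanari [5] showed that convex penalties can fall short outside the log-concave class.

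Explicit limits on the gain over quadratic inference have been expressed through Fisher information, both in [1] and, for ridge-regularized procedures, in [6]. Fisher information can be infinite for a log-concave density, as it is for the uniform and exponential laws. Such bounds therefore do not locate the best case.

The closest extremal results concern entropy. Melbourne, Nayar and Roberto [7] proved that the exponential minimizes differential entropy among log-concave variables of fixed variance. A recent preprint [8] gives the corresponding bound in every dimension. The entropy of a variable is determined by an integral of its estimation error over all noise levels [9], so these results constrain that integral. Regression depends on the error at particular noise levels, and needs an inequality at each one.

We address three questions:

1. Which log-concave variable of given variance is easiest to estimate, and does the answer depend on the noise level?
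2. What is the smallest regression error that any procedure can reach at given $\alpha$ and SNR, and how much data can it save?
3. How far can the high SNR behavior of quadratic inference be improved?

## II. Results

### A. Review of scalar inference and the mean field equations

For a scalar variable $\xi$, let $\xi_q=\xi+\sqrt q\,z$, where $z$ is an independent standard Gaussian. The minimum mean squared error (MMSE) is
$$m_\xi(q)=\mathbb E\,\mathrm{Var}(\xi\mid\xi_q).$$
Let $J$ denote Fisher information and $h$ differential entropy. We use the standard identities [2, 9]
$$m_\xi(q)=q-q^2J[\xi_q],\qquad \frac{d}{dq}h(\xi_q)=\frac12J[\xi_q]. \tag{1}$$

The optimal error $q_s^{\rm opt}$ of [1] solves
$$q_d=\frac1{\alpha J[\epsilon_{q_s}]},\qquad q_s=m_s(q_d). \tag{2}$$
Thus the measurement density needed to reach an error $q\in(0,v_s)$ is
$$\alpha^{\rm opt}(q)=\frac1{m_s^{-1}(q)\,J[\epsilon_q]}. \tag{3}$$
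Optimally tuned quadratic inference needs [1]
$$\alpha^{\rm Quad}(q)=(v_\epsilon+q)\Big(\frac1q-\frac1{v_s}\Big), \tag{4}$$
which is the value of (3) for Gaussian signal and noise. We write $q_s^{\rm Quad}(\alpha)$ for the inverse of (4).

### B. The easiest log-concave variable is exponential

We work with a family of classes that also covers smooth and strongly convex energies. For $0\le k<L\le\infty$, let $\mathcal C(k,L)$ consist of the densities $e^{-E}$ with $k\le E''\le L$. Precisely, $E-kx^2/2$ is convex, and if $L<\infty$ then $E$ is finite and $Lx^2/2-E$ is convex. The class $\mathcal C(0,\infty)$ contains all log-concave densities.

The extremal densities have the largest allowed curvature on one side of a point and the smallest on the other:
$$g_\theta(x)\propto e^{\theta x-\psi(x)},\qquad 
\psi(x)=\begin{cases}Lx^2/2,&x<0,\\ kx^2/2,&x\ge0.\end{cases} \tag{5}$$
Here $\theta\in\mathbb R$ if $k>0$, and $\theta<0$ if $k=0$. Each variance $v\in(1/L,1/k)$ occurs for exactly one $\theta$ (Appendix A). We call the corresponding law, centered, the *extremal law* of variance $v$. For $\mathcal C(0,\infty)$ it is a one-sided exponential. For $\mathcal C(k,\infty)$ with $k>0$ it is a Gaussian truncated on one side.

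**Theorem 1.** *Let $\xi$ have a density in $\mathcal C(k,L)$ and variance $v\in(1/L,1/k)$. Let $\xi^*$ have the extremal law of variance $v$. Then*
$$m_\xi(q)\ge m_{\xi^*}(q)\qquad\text{for every }q>0. \tag{6}$$
*Equality holds at some $q$ if and only if $\xi-\mathbb E\xi$ has the law of $\xi^*$ or $-\xi^*$.*

The proof is in Appendix B, and its mechanism is as follows. As the observation gradually becomes more precise, the posterior variance performs a diffusion whose volatility is the posterior third cumulant. The family (5) has the largest third cumulant at a given variance, and its posteriors keep the same form. It therefore has the largest volatility at all times. Finally, the expected future error is a concave function of the present posterior variance, so greater volatility lowers the error.

For the exponential the bound is explicit. Let $\varphi,\Phi$ be the standard Gaussian density and distribution function, and set
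$$\lambda(x)=\frac{\varphi(x)}{\Phi(-x)},\qquad A(q)=\sqrt q\;\mathbb E\,\lambda(\sqrt q+z)-q. \tag{7}$$
The function $A$ increases strictly from $0$ to $1$, and
$$A(q)\sim c\sqrt q\quad(q\to0),\qquad c=\mathbb E\lambda(z)\approx0.903$$
(Appendix C). Every log-concave $\xi$ of variance $v$ then obeys
$$q\,\big[1-A(q/v)\big]\;\le\; m_\xi(q)\;\le\;\frac{vq}{v+q}. \tag{8}$$
The upper bound is the classical Gaussian one. Both bounds are attained, and the window between them is narrow:

| $q/v$ | 0.25 | 1 | 2.25 | 4 |
|---|---|---|---|---|
| smallest $m_\xi/v$ | 0.159 | 0.412 | 0.614 | 0.748 |
| largest $m_\xi/v$ | 0.200 | 0.500 | 0.692 | 0.800 |

All decimals derived from (7) are numerical evaluations without certified error bounds. No proof uses them.

**Corollary 1.** *Under the assumptions of Theorem 1, $J[\xi_q]\le J[\xi^*_q]$ for all $q>0$, and $h(\xi_q)\ge h(\xi_q^*)$ for all $q\ge0$.*

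The single case $q=0$, $k=0$, $L=\infty$ is the inequality $h(\xi)\ge1+\frac12\log v$ of [7]. We obtain a new proof of it that needs no reduction to piecewise log-affine densities.

### C. Consequences for high-dimensional inference

#### 1. Exponential signal and noise are best at every measurement density

Let $\bar q^{\rm Exp}(\alpha,\mathrm{SNR})$ be the value of $\bar q$ in the unique positive solution $(\bar q,d)$ of
$$\alpha\,A(\bar q\,\mathrm{SNR})+A(d)=1,\qquad \bar q=d\,[1-A(d)]. \tag{9}$$
These are the equations (2) for exponential signal and noise, with $d=q_d/v_s$.

**Theorem 2.** *In the log-concave model of Section I A, the equations (2) have a unique positive solution, and the error of the Bayesian posterior mean converges to $q_s^{\rm opt}$. For every $\alpha$ and SNR in $(0,\infty)$,*
$$v_s\,\bar q^{\rm Exp}(\alpha,\mathrm{SNR})\;\le\;q_s^{\rm opt}\;\le\;q_s^{\rm Quad}. \tag{10}$$
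*The lower bound is attained if and only if signal and noise are both centered one-sided exponentials, each with either orientation.*

*More generally, restrict signal and noise to classes $\mathcal C(k_s,L_s)$ and $\mathcal C(k_\epsilon,L_\epsilon)$, with fixed variances in the corresponding open intervals $(1/L,1/k)$. Then $q_s^{\rm opt}$ is minimized exactly by the two extremal laws, up to reflections.*

The posterior mean is optimal among all estimators. The lower bound therefore applies to every procedure, convex or not, whatever its computational cost. The convergence statement builds on [4]. Appendix C supplies the additional argument for noise that has no Gaussian component.

#### 2. The largest possible saving of data

Dividing (4) by (3) separates the gain into a signal factor and a noise factor. Define
$$\Gamma_s(\bar q)=\frac{d\,(1-\bar q)}{\bar q}\ \ \text{ where }\ d[1-A(d)]=\bar q,\qquad\quad \Gamma_\epsilon(x)=\Big(1+\frac1x\Big)A(x).$$

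**Corollary 2.** *In the model of Section I A, fix the SNR and a target $\bar q\in(0,1)$. Over all log-concave signal and noise distributions,*
$$\max\frac{\alpha^{\rm Quad}}{\alpha^{\rm opt}}=\Gamma_s(\bar q)\,\Gamma_\epsilon(\bar q\,\mathrm{SNR}). \tag{11}$$
*If the noise is Gaussian, the maximum over log-concave signals is $\Gamma_s(\bar q)$ at every SNR. The constant $\Gamma=\sup_{\bar q}\Gamma_s(\bar q)$ is at most $2$.*

The example in [1] has Laplacian signal and noise, $\mathrm{SNR}=1$ and $\bar q=0.4$. There, quadratic inference needs $\alpha=2.1$ and optimal inference needs $\alpha\approx1.7$. At the same operating point, $\Gamma_s\approx1.43$ and $\Gamma_\epsilon\approx1.52$. Exponential signal and noise thus need only $\alpha\approx0.97$, a saving of about 54%, and no log-concave pair needs less.

Numerically $\Gamma\approx1.43$, with the maximum near $\bar q=0.48$. With Gaussian noise, complete knowledge of an i.i.d. log-concave prior is therefore worth at most about 30% of the data. Knowledge of the noise can be worth much more, since $\Gamma_\epsilon(x)\sim c/\sqrt x$ when the target error is small relative to the noise variance.

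#### 3. The critical exponent improves from 1/2 to 2/3 and no further

Quadratic inference has a high SNR phase transition at $\alpha=1$ [1]. Its unexplained variance tends to $1-\alpha$ below the transition, decays as $\mathrm{SNR}^{-1/2}$ at it, and decays as $[(\alpha-1)\mathrm{SNR}]^{-1}$ above it.

**Corollary 3.** *For fixed $\alpha$, as $\mathrm{SNR}\to\infty$ after $P\to\infty$, the sharp lower bound in (10) satisfies*
$$\bar q^{\rm Exp}\sim
\begin{cases}
\alpha\,A^{-1}(1-\alpha),&\alpha<1,\\[2pt]
(c\,\mathrm{SNR})^{-2/3},&\alpha=1,\\[2pt]
A^{-1}(1/\alpha)\,/\,\mathrm{SNR},&\alpha>1.
\end{cases} \tag{12}$$

No log-concave distribution can move the transition. In particular, the error floor for $\alpha<1$ stays positive even when the signal has infinite Fisher information. The critical behavior does change, however. Besides the new exponent at $\alpha=1$, the lowest floor vanishes as $(1-\alpha)^2/c^2$ when $\alpha\uparrow1$, whereas the quadratic floor vanishes linearly.

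## III. Discussion

The worst case identified in [1] and the best case found here give the exact extremes of optimal performance for i.i.d. log-concave signal and noise under Gaussian measurements. One shape is best for both signal and noise, at every measurement density and SNR. This is not evident from the limiting regimes: the exponential benefits from its skewness in strong noise and from its sharp edge in weak noise. The two effects are connected because a posterior concentrated near an edge is itself maximally skewed.

Some assumption on shape is necessary. A binary variable has exponentially small MMSE in weak noise, and so violates the lower bound in (8). Our results also leave two natural cases open. For symmetric log-concave variables the lower bound holds but is not attained, and we have not found the sharp replacement. We have also not treated signals with dependent components. There one may ask whether a product of exponentials minimizes the MMSE at every noise level among isotropic log-concave vectors, which would refine [8] as Theorem 1 refines [7].

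## Appendix A: The largest third cumulant

We count sign changes, following the classical method of Karlin and Novikoff [10]. Write $\kappa_3$ for the third cumulant. For $\mathcal C(0,\infty)$, part (b) below is the known bound $|\kappa_3|\le2\,\mathrm{Var}^{3/2}$ [11].

**Sign rule.** Let $D$ be a function with all moments finite, not almost everywhere zero, and orthogonal to polynomials of degree less than $n$. Suppose that points $-\infty\le x_1\le\dots\le x_n\le\infty$ cut the line into $n+1$ possibly empty intervals on which $D$ has weakly alternating signs, with $D\ge0$ on the last. Then $\int x^nD>0$.

To see this, let $p$ be the product of the factors $x-x_i$ over the finite $x_i$. The function $pD$ has constant sign, so $\int pD\ne0$. Hence $p$ has degree $n$ and all $x_i$ are finite. It follows that $pD\ge0$ and $\int x^nD=\int pD>0$.

**Lemma 1.** *Let $f\in\mathcal C(k,L)$.*

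*(a) We have $1/L\le\mathrm{Var}f\le1/k$, and equality on either side forces $f$ to be Gaussian.*

*(b) If $\mathrm{Var}f=\mathrm{Var}\,g_\theta$, then $|\kappa_3(f)|\le\kappa_3(g_\theta)$. Equality forces $f$ to be a translate of $g_\theta$ or of its reflection.*

*(c) We have $\kappa_3(g_\theta)>0$, and $\theta\mapsto\mathrm{Var}\,g_\theta$ is an increasing diffeomorphism onto $(1/L,1/k)$.*

*Proof.* (a) If $k>0$, let $\gamma$ be the Gaussian density with the mean of $f$ and variance $1/k$. Since $\log(f/\gamma)$ is concave, $\gamma-f$ has weak sign pattern $(+,-,+)$. The sign rule gives $\mathrm{Var}f<1/k$ unless $f=\gamma$. If $L<\infty$, take $\gamma$ of variance $1/L$ instead. Then $\log(f/\gamma)$ is convex, and the rule applies to $f-\gamma$.

(b) Translate $f$ to have the mean of $g=g_\theta$. We claim that $g-f$ has weak sign pattern $(-,+,-,+)$.

If $L=\infty$, then $g-f\le0$ on $(-\infty,0)$. On $[0,\infty)$ the function $\log(f/g)$ is concave, which gives the remaining pattern $(+,-,+)$.

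If $L<\infty$, then $\ell=\log(f/g)$ is continuously differentiable, convex on $(-\infty,0]$ and concave on $[0,\infty)$. Thus $\{\ell'>0\}$ is an interval. So $\ell$ is successively nonincreasing, increasing and nonincreasing, and has weak sign pattern $(+,-,+,-)$. This proves the claim.

Since $g-f$ is orthogonal to $1,x,x^2$, the sign rule gives $\kappa_3(f)<\kappa_3(g)$ unless $f=g$. Apply the same argument to the reflection of $f$.

(c) The density $g_\theta$ lies in $\mathcal C(k,L)$ and is not Gaussian, so its variance lies in $(1/L,1/k)$. The Gaussian of that variance also lies in the class. Hence (b) gives $\frac{d}{d\theta}\mathrm{Var}\,g_\theta=\kappa_3(g_\theta)>0$.

The limiting variances follow by dominated convergence. As $\theta$ increases to its upper endpoint, $x-\theta/k$ converges with its moments to $\mathcal N(0,1/k)$ if $k>0$, and $|\theta|x$ converges with its moments to a standard exponential if $k=0$. As $\theta\to-\infty$, the same holds for $x-\theta/L$ with limit $\mathcal N(0,1/L)$ if $L<\infty$, and for $|\theta|x$ with a standard exponential limit if $L=\infty$. ∎

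## Appendix B: Proof of Theorem 1

We use the filtering process known in convex geometry as stochastic localization [12, 13]. Comparing two diffusions through the concavity of a value function is an idea from stochastic comparison theory and mathematical finance [14, 15].

### 1. Dynamics of the posterior variance

Let $f$ be the density of $\xi$, and observe $\theta_t=t\xi+B_t$, where $B$ is an independent Brownian motion. The posterior density at time $t$ is proportional to $e^{\theta_tx-tx^2/2}f(x)$, and belongs to $\mathcal C(k+t,L+t)$. For $t>0$, set
$$\Lambda(t,\theta)=\log\int e^{\theta x-tx^2/2}f(x)\,dx,\qquad a=\Lambda_\theta,\quad V=\Lambda_{\theta\theta},\quad\kappa=\Lambda_{\theta\theta\theta}.$$
The functions $a,V,\kappa$ are the posterior mean, variance and third cumulant. Lemma 1 gives
$$0<V<1/t,\qquad|\kappa|\le2t^{-3/2}. \tag{13}$$
Here $V=1/t$ is impossible, because it would make $\log f$ affine on the whole line.

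By the innovation theorem [12], $d\theta_t=a(t,\theta_t)\,dt+dW_t$ for a Brownian motion $W$. Let $\mathcal D=\partial_t+a\,\partial_\theta+\frac12\partial_\theta^2$. Differentiating the identity $\partial_t\Lambda+\frac12(\Lambda_{\theta\theta}+\Lambda_\theta^2)=0$ in $\theta$ gives
$$\mathcal DV=-V^2,\qquad\mathcal D\kappa=-3V\kappa. \tag{14}$$
Write $V_t=V(t,\theta_t)$ and $\kappa_t=\kappa(t,\theta_t)$. Itô's formula, together with the fact that $\theta_t/t$ is $\xi$ plus Gaussian noise of variance $1/t$, yields
$$dV_t=-V_t^2\,dt+\kappa_t\,dW_t,\qquad m_\xi(1/t)=\mathbb EV_t. \tag{15}$$

Define $\Lambda^*,a^*,V^*,\kappa^*,\mathcal D^*$ for $t>0$ by replacing $f$ with $e^{-\psi}$. These also satisfy (13) and (14). The function $\psi+tx^2/2$ is exactly the energy in (5) for the class $\mathcal C(k+t,L+t)$. By Lemma 1(c), $\kappa^*>0$, and $V^*(t,\cdot)$ is an increasing diffeomorphism from $\mathbb R$ onto
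$$\mathcal V_t=\Big(\frac1{L+t},\frac1{k+t}\Big).$$
We can therefore define $K$ by $K(t,V^*(t,\theta))=\kappa^*(t,\theta)$.

Since $v\in(1/L,1/k)$, the density $f$ is not a Gaussian of curvature $k$ or $L$. Lemma 1(a,b) thus gives
$$V_t\in\mathcal V_t,\qquad|\kappa_t|\le K(t,V_t). \tag{16}$$
For the extremal law, equality holds at all times. Conversely, suppose equality holds at some $(t,\theta_t)$. Lemma 1(b) then shows that $f(x)\propto e^{\beta x-\psi(\pm(x-x_0))}$ for some $\beta,x_0$. So the inequality in (16) is always strict unless $f$ is extremal up to translation and reflection.

### 2. The future error is concave in the present variance

Fix $T>0$. For $0<t\le T$, define
$$U(t,\theta)=e^{-\Lambda^*(t,\theta)}\;\mathbb E\Big[\big(e^{\Lambda^*}V^*\big)\big(T,\theta+\sqrt{T-t}\,z\big)\Big].$$
The function $(e^{\Lambda^*}V^*)(T,\cdot)$ and each of its derivatives are bounded by a polynomial times $e^{\theta^2/2T}$. Since $T-t<T$, it follows that $U$ is smooth on $(0,T]\times\mathbb R$.

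Both $e^{\Lambda^*}$ and $e^{\Lambda^*}U$ solve the backward heat equation, so $\mathcal D^*U=0$. Also $U(T,\cdot)=V^*(T,\cdot)$. Moreover $U$ is a weighted average of $V^*(T,\cdot)$, so $0<U\le1/T$.

Define $u$ by $u(t,V^*(t,\theta))=U(t,\theta)$. By (14), for $w\in\mathcal V_t$,
$$\partial_tu-w^2u_w+\tfrac12K^2u_{ww}=0,\qquad u(T,w)=w. \tag{17}$$

**Lemma 2.** *For $0<t<T$ and $w\in\mathcal V_t$, we have $0<u_w\le1$ and $u_{ww}<0$.*

*Proof.* Let $Y$ solve $dY_r=a^*(r,Y_r)\,dr+dW_r$ on $[t,T]$, with $Y_t=\theta$. The drift is Lipschitz by (13). Since $U$ is bounded and $\mathcal D^*U=0$, we have $U(t,\theta)=\mathbb EV^*(T,Y_T)$.

Put $S_r=\int_t^rV^*(r',Y_{r'})\,dr'$, which is bounded. Differentiating the flow gives $\partial Y_T/\partial\theta=e^{S_T}$. Hence
$$R(t,\theta):=u_w\big(t,V^*(t,\theta)\big)=\frac{U_\theta(t,\theta)}{\kappa^*(t,\theta)}=\frac{\mathbb E\big[\kappa^*(T,Y_T)\,e^{S_T}\big]}{\kappa^*(t,\theta)}.$$

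By (13) and (14), the process
$$M_r=\frac{\kappa^*(r,Y_r)}{\kappa^*(t,\theta)}\,e^{3S_r}$$
is a bounded positive martingale, with $M_t=1$ and $dM_r=M_r\,(\kappa^*_\theta/\kappa^*)\,dW_r$. Let $\tilde{\mathbb E}$ denote expectation under the measure with density $M_T$. Then
$$R(t,\theta)=\tilde{\mathbb E}\exp\Big(-2\int_t^TV^*(r,Y_r)\,dr\Big). \tag{18}$$
This proves $0<u_w\le1$.

By Girsanov's theorem, under the new measure
$$Y_r=\theta+\int_t^rb(r',Y_{r'})\,dr'+\tilde W_r-\tilde W_t,\qquad b=a^*+\kappa^*_\theta/\kappa^*, \tag{19}$$
where $\tilde W$ is a Brownian motion. The drift $b$ is smooth and does not depend on the starting point. So (19) has at most one solution for each continuous driving path. The construction shows that, for each fixed $\theta$, a solution exists on all of $[t,T]$ for almost every Brownian path.

We may therefore evaluate (18) at $\theta$ and at all the points $\theta+1/n$ using a single Brownian path. By uniqueness, these solutions keep their initial order. Their derivative with respect to the starting point, at $\theta$, is $\exp\int_t^r b_\theta\,dr'>0$.

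Since $V^*_\theta=\kappa^*>0$, the exponential in (18) has nonpositive difference quotients, and these converge almost surely to a strictly negative limit. Fatou's lemma gives $R_\theta<0$. Thus $u_{ww}=R_\theta/\kappa^*<0$. ∎

### 3. Comparison

Apply Itô's formula to $u(t,V_t)$ on $[\delta,T]$. The stochastic integral has bounded integrand $u_w\kappa_t$, so its mean is zero. Using (15) and (17),
$$m_\xi(1/T)-\mathbb E\,u(\delta,V_\delta)=\frac12\,\mathbb E\int_\delta^T\big[K(t,V_t)^2-\kappa_t^2\big]\,\big|u_{ww}(t,V_t)\big|\,dt. \tag{20}$$
Let $\hat V_t$ be the posterior variance process of $\xi^*$. For this process the right side vanishes, so $m_{\xi^*}(1/T)=\mathbb E\,u(\delta,\hat V_\delta)$.

A log-concave density has exponentially decaying tails, and $\theta_\delta\to0$ as $\delta\to0$. Dominated convergence therefore gives $V_\delta\to v$ almost surely. Since $\mathbb EV_\delta\le v$, we also have
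$$\mathbb E|V_\delta-v|\le2\,\mathbb E(v-V_\delta)_+\to0.$$
The same holds for $\hat V_\delta$. By Lemma 2, $u(\delta,\cdot)$ is 1-Lipschitz, so $\mathbb Eu(\delta,V_\delta)-\mathbb Eu(\delta,\hat V_\delta)\to0$. Monotone convergence in (20) now gives
$$m_\xi(1/T)-m_{\xi^*}(1/T)=\frac12\,\mathbb E\int_0^T\big[K(t,V_t)^2-\kappa_t^2\big]\,\big|u_{ww}(t,V_t)\big|\,dt.$$

By (16) and Lemma 2, the integrand is nonnegative. It is strictly positive unless $f$ is extremal up to translation and reflection, in which case it vanishes. Taking $T=1/q$ proves Theorem 1. ∎

### 4. Proof of Corollary 1

The Fisher information inequality follows from (1) and (6). By (1) again, $h(\xi_q)-h(\xi_q^*)$ is nonincreasing in $q$. It tends to zero as $q\to\infty$, because both entropies lie between $\frac12\log(2\pi eq)$ and $\frac12\log(2\pi e(q+v))$. It is therefore nonnegative for $q>0$.

Finally, $h(\xi_q)\to h(\xi)$ as $q\to0$, and likewise for $\xi^*$. Indeed $h(\xi_q)\ge h(\xi)$, and entropy is upper semicontinuous under weak convergence with converging second moments. ∎

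## Appendix C: From scalar estimation to regression

### 1. The exponential law

Let $\omega$ be a standard exponential and $\tau=\sqrt q$. The variable $\omega_q$ has density $e^{q/2-y}\Phi(y/\tau-\tau)$. Its score is $-1+\lambda(X)/\tau$, where $X=\tau-\omega_q/\tau$ has density $\tau e^{\tau x-\tau^2/2}\Phi(-x)$. The score has mean zero, so $\mathbb E\lambda(X)=\tau$. Also
$$\mathbb E\lambda(X)^2=\tau\int\lambda(x)\,\varphi(x-\tau)\,dx.$$
Hence $qJ[\omega_q]=\mathrm{Var}\,\lambda(X)=A(q)$. Together with (1), (6) and scaling, this gives the lower bound in (8). The upper bound is the error of the best linear estimate. Since $\lambda$ grows at most linearly, $A(q)\sim c\sqrt q$ as $q\to0$.

### 2. Uniqueness and ordering of the mean field solution

For log-concave $\xi$ of variance $v$, put
$$A_\xi(q)=qJ[\xi_q]=1-m_\xi(q)/q.$$
By (13) and (15),
$$\frac d{dt}\mathbb EV_t=-\mathbb EV_t^2<0,\qquad\frac d{dt}\big(t\,\mathbb EV_t\big)=\mathbb E\big[V_t(1-tV_t)\big]>0.$$
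So $m_\xi$ and $A_\xi$ are continuous and strictly increasing in $q$. The range of $m_\xi$ is $(0,v)$. The range of $A_\xi$ is $(0,1)$, since $1-v/q\le A_\xi(q)\le A(q/v)$.

Equation (3) can be written as
$$\alpha^{\rm opt}(q)=\frac{1-A_s(m_s^{-1}(q))}{A_\epsilon(q)}.$$
This decreases continuously and strictly from $\infty$ to $0$ on $(0,v_s)$. Thus (2) has a unique positive solution $q_s^{\rm opt}(\alpha)$, which is continuous in $\alpha$.

By Theorem 1, replacing the signal with its extremal law increases $m_s^{-1}(q)$, and replacing the noise with its extremal law increases $J[\epsilon_q]$. Each increase is strict unless that law was already extremal up to reflection. By (3), these replacements lower $\alpha^{\rm opt}$ at every $q$, and hence lower $q_s^{\rm opt}$ at every $\alpha$. In the same way, the upper bound in (8) gives $q_s^{\rm opt}\le q_s^{\rm Quad}$. This proves all of Theorem 2 except the convergence statement.

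### 3. The mean field solution is the limiting Bayes error

Let $I_N$ be the mutual information between $\mathbf s^0$ and the first $N$ outputs, given the inputs. Let $I_N^\Delta$ be the same quantity when independent Gaussian noise of variance $\Delta$ is added to each output. Define
$$G(q)=h(\epsilon_q)-h(\epsilon),\qquad F(q)=\sup_{r\ge0}\Big[I(s;\sqrt r\,s+z)-\frac{rq}2\Big].$$
The function $G$ is continuous, concave and strictly increasing, with $G(0)=0$.

We use two published results. Their moment assumptions hold because log-concave variables have all moments.

**(I) Mutual information** ([4], Theorem 1, for an additive channel). *For $\Delta>0$ and $N/P\to\alpha$,*
$$I_N^\Delta/P\to\inf_{0\le q\le v_s}\big\{\alpha\,[G(q+\Delta)-G(\Delta)]+F(q)\big\}.$$

**(II) State evolution** ([16, 17]; see also [4], Section 2.4). *Set $q_0=v_s$ and $q_{j+1}=m_s\big(1/(\alpha J[\epsilon_{q_j}])\big)$. Suppose that, at each positive level of Gaussian noise, the posterior mean of $s$ and the score of the smoothed $\epsilon$ are Lipschitz. Then, for fixed $j$, the per-component squared error after $j$ steps of Bayesian approximate message passing converges in probability to $q_j$.*

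**Upper bound.** The Lipschitz conditions in (II) follow from the variance bound in (13). The recursion is increasing and continuous, and $q_1<q_0$. So $q_j$ decreases to the unique positive fixed point $q_s^{\rm opt}$.

Project the $j$-th estimate onto the ball of radius $2\sqrt{Pv_s}$. This ball contains $\mathbf s^0$ with probability tending to one, and in that event the projection does not increase the error. The projection also makes the per-component squared error uniformly integrable. The limit superior of the Bayes error is thus at most $q_j$ for every $j$, and hence at most $q_s^{\rm opt}$.

**Lower bound.** We first remove $\Delta$ from (I). Adding independent noise lowers mutual information and raises output entropy, so
$$I_N^\Delta\le I_N\le I_N^\Delta+NG(\Delta).$$
Concavity and monotonicity give $|G(q+\Delta)-G(\Delta)-G(q)|\le G(\Delta)$. Letting $\Delta\to0$,
$$I_N/P\to i(\alpha):=\inf_{0\le q\le v_s}\{\alpha G(q)+F(q)\}.$$

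The I-MMSE identity [9] gives $F'(q)=-1/(2m_s^{-1}(q))$ on $(0,v_s)$. The derivative of $\alpha G+F$ is therefore $\frac12J[\epsilon_q]\,(\alpha-\alpha^{\rm opt}(q))$. Since $F$ is convex and lower semicontinuous, its endpoint values are its limits from the interior. So the infimum is attained at $q_s^{\rm opt}(\alpha)$. Using the minimizer for $\alpha+\delta$ as a trial point for $\alpha$, we get
$$i(\alpha+\delta)-i(\alpha)\ge\delta\,G\big(q_s^{\rm opt}(\alpha+\delta)\big). \tag{21}$$

Let $\hat{\mathbf s}$ be the posterior mean from $N$ measurements, and let $Q=\|\hat{\mathbf s}-\mathbf s^0\|^2/P$, so that $\mathbb EQ\le v_s$. Take $n=\lfloor\delta P\rfloor$ further measurements. Their residuals $y^\mu-\mathbf x^\mu\cdot\hat{\mathbf s}$ form a vector $\boldsymbol\epsilon+\sqrt Q\,\mathbf z$, where $\mathbf z$ is standard Gaussian and $\boldsymbol\epsilon,Q,\mathbf z$ are independent.

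Let $\mathbf r$ be this vector plus independent Gaussian noise of variance $\eta>0$ in each coordinate. Dropping the conditioning and adding noise can only raise entropy, so
$$I_{N+n}-I_N\le h(\mathbf r)-n\,h(\epsilon)=n\,\mathbb E\,G(Q+\eta)+I(Q;\mathbf r).$$
By independence and the capacity bound for a Gaussian channel with input $\sqrt Q$,
$$I(Q;\mathbf r)\le I(Q;\mathbf r\mid\boldsymbol\epsilon,\mathbf z)\le\tfrac12\log(1+nv_s/\eta)=o(P).$$
Jensen's inequality and (21) now give
$$G\big(q_s^{\rm opt}(\alpha+\delta)\big)\le G\big(\liminf\mathbb EQ+\eta\big).$$
Since $G$ is strictly increasing, letting $\eta,\delta\to0$ yields $\liminf\mathbb EQ\ge q_s^{\rm opt}(\alpha)$. This completes the proof of Theorem 2. ∎

### 4. Proofs of Corollaries 2 and 3

By (3) and (4),
$$\frac{\alpha^{\rm Quad}}{\alpha^{\rm opt}}=\Big[m_s^{-1}(q)\Big(\frac1q-\frac1{v_s}\Big)\Big]\cdot\Big[(v_\epsilon+q)\,J[\epsilon_q]\Big].$$
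Theorem 1 shows that exponentials maximize both factors, with values $\Gamma_s(\bar q)$ and $\Gamma_\epsilon(\bar q\,\mathrm{SNR})$. The second factor equals $1$ for Gaussian noise.

To bound $\Gamma$ we use a weighted Cramér–Rao argument of the type in [18]. Let $\hat\omega$ be the posterior mean of a standard exponential $\omega$ given $\omega+\sqrt d\,z$, and let $\hat\omega'$ be its derivative in the observation. Integration by parts in $\omega$ and in $z$ gives
$$\mathbb E[(\omega-\hat\omega)(\omega-1)]=\mathbb E[\omega(1-\hat\omega')],\qquad 
\mathbb E\big[(\omega-\hat\omega)\,\omega z/\sqrt d\,\big]=-\mathbb E[\omega\hat\omega'].$$
Thus $\omega-\hat\omega$ has inner product $1$ with $\omega-1-\omega z/\sqrt d$, whose second moment is $1+2/d$. Cauchy–Schwarz gives $m_\omega(d)\ge d/(d+2)$, which is the statement $\Gamma_s\le2$. This proves Corollary 2.

For Corollary 3, let $\mathrm{SNR}\to\infty$ in (9). If $\alpha<1$, then $A(d)\ge1-\alpha$, so $d$ and $\bar q$ stay bounded away from zero. Hence $A(\bar q\,\mathrm{SNR})\to1$ and $A(d)\to1-\alpha$, which gives the first line of (12).

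If $\alpha\ge1$, then (4) and (10) imply $\bar q\to0$. So $d\to0$, $\bar q\sim d$, and $A(\bar q\,\mathrm{SNR})\to1/\alpha$. For $\alpha>1$ this is the third line of (12). For $\alpha=1$ it forces $\bar q\,\mathrm{SNR}\to\infty$. Since $1-A(x)=m_\omega(x)/x\sim1/x$ as $x\to\infty$, equation (9) becomes $c\sqrt{\bar q}\sim1/(\bar q\,\mathrm{SNR})$. This is the second line. ∎

## References

1. M. Advani and S. Ganguli, *Statistical mechanics of high-dimensional inference*, arXiv:1601.04650 (2016).
2. D. Guo, Y. Wu, S. Shamai and S. Verdú, *Estimation in Gaussian noise: properties of the minimum mean-square error*, IEEE Trans. Inf. Theory 57 (2011).
3. M. Advani and S. Ganguli, *An equivalence between high dimensional Bayes optimal inference and M-estimation*, NIPS (2016).
4. J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, *Optimal errors and phase transitions in high-dimensional generalized linear models*, PNAS 116 (2019); arXiv:1708.03395.
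5. M. Celentano and A. Montanari, *Fundamental barriers to high-dimensional regression with convex penalties*, Ann. Statist. 50 (2022).
6. H. Taheri, R. Pedarsani and C. Thrampoulidis, *Fundamental limits of ridge-regularized empirical risk minimization in high dimensions*, arXiv:2006.08917.
7. J. Melbourne, P. Nayar and C. Roberto, *Minimum entropy of a log-concave variable for fixed variance*, arXiv:2309.01840.
8. OpenAI, *A sharp entropy bound and the simplex inequality for isotropic constants*, preprint, github.com/openai/math (2026).
9. D. Guo, S. Shamai and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inf. Theory 51 (2005).
10. S. Karlin and A. Novikoff, *Generalized convex inequalities*, Pacific J. Math. 13 (1963).
11. S. Bubeck and R. Eldan, *The entropic barrier: a simple and optimal universal self-concordant barrier*, COLT (2015).
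12. R. Liptser and A. Shiryaev, *Statistics of Random Processes I*, Springer.
13. R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal. 23 (2013).
14. B. Hajek, *Mean stochastic comparison of diffusions*, Z. Wahrsch. Verw. Gebiete 68 (1985).
15. N. El Karoui, M. Jeanblanc-Picqué and S. Shreve, *Robustness of the Black and Scholes formula*, Math. Finance 8 (1998).
16. S. Rangan, *Generalized approximate message passing for estimation with random linear mixing*, Proc. IEEE ISIT (2011).
17. A. Javanmard and A. Montanari, *State evolution for general approximate message passing algorithms, with applications to spatial coupling*, Inf. Inference 2 (2013).
18. B. Bobrovsky, E. Mayer-Wolf and M. Zakai, *Some classes of global Cramér–Rao bounds*, Ann. Statist. 15 (1987).
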